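# THE RESTRICTED MINIMAX REGRET OF TWO-, THREE- AND FOUR-STAGE PROCEDURES FOR ESTIMATING A NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

Suppose that a normal mean is to be estimated in stages, and that all the experimenter can supply in advance is the prior expectation $\eta_0$ of the sample size that a known variance would call for. Lee and Woodroofe found the minimax regret of two-stage procedures up to an error $o(\sqrt{\eta_0})$. Here it is found exactly, for every $\eta_0$. The minimax regret of three-stage procedures is then found up to an error $o(1)$ for smooth losses. For fixed-width intervals it grows like $\sqrt{(1+c^2)\log\eta_0}$, where $c$ is the normal critical value, and so does the minimax initial sample size. Four stages are shown to be necessary and sufficient for a regret that is bounded in the variance. The results cover point estimation as well as intervals with a guaranteed confidence level.

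*Key words and phrases:* Fixed-width interval; minimax regret; multistage sampling; pilot sample.

*AMS Classification:* 62L12, 62C20.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent $N(\mu,\sigma^2)$ variables, and write $\bar X_n$ and $S_n^2$ for the mean and unbiased sample variance of the first $n$. A sample size $t$ is wanted for which

$$P_{\mu,\sigma^2}[|\bar X_t-\mu|\le h]\ge1-\alpha\quad\text{for all }\mu,\sigma^2. \tag{1}$$

Let $c$ and $c_\nu$ be the $1-\alpha/2$ quantiles of the standard normal law and of Student's law with $\nu$ degrees of freedom. An experimenter who knew $\sigma$ would need $\eta=c^2\sigma^2/h^2$ observations. Stein [11] achieved (1) without this knowledge by drawing $m$ observations and then raising the total to $T_m=\max\{m,\lceil c_{m-1}^2S_m^2/h^2\rceil\}$.

To choose $m$, Lee and Woodroofe [6] considered the class $\Xi_0$ of all priors under which $\eta$ has a given mean $\eta_0$. The same criterion applies to any number $k$ of stages. Put

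$$V_k^*=\inf\ \sup_{\xi\in\Xi_0}\int E_\eta(t-\eta)\,\xi\{d\eta\},$$

where the infimum is over $k$-stage procedures, defined in Section 2, that satisfy (1). It is shown in [6] that $V_2^*=\sqrt{2(1+c^2)\eta_0}+o(\sqrt{\eta_0})$. The corollary to the main result below gives

$$V_2^*=\min_{m\ge2}\Big\{m+\eta_0\Big(\frac{c_{m-1}^2}{c^2}-1\Big)\Big\}\quad\text{for every }\eta_0>0, \tag{2}$$

so that Stein's procedure, with the minimizing $m$, is exactly minimax. For instance, with $\alpha=.05$, $h=.1$ and prior mean $1$ for $\sigma^2$, the approximation in [6] recommends $m=31$, while (2) and tables of $c_\nu$ give $m=33$.

The answer for three stages has a different form. Let $x_m>1$ solve $(m-1)(x-1-\log x)=2\log\eta_0$. Then, as $\eta_0\to\infty$,

$$
\begin{aligned}
V_3^*&=\min_{m\ge4}\max\Big\{m,\ \frac{1+c^2}{2}\cdot\frac{m-1}{m-3}\,x_m\Big\}+o(1)\\
&=\sqrt{(1+c^2)\log\eta_0}+\frac{1+c^2}{8}\log\log\eta_0+O(1).
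\end{aligned}\tag{3}
$$

With four stages, (1) can be achieved with $E_\eta(t)-\eta$ bounded by a constant depending only on $\alpha$, and no prior guess is needed. By (3), this is impossible with three.

Early proposals for the size of Stein's first sample are due to Seelbinder [9] and Moshman [8]. Cohen and Sackrowitz [2] treat double sampling with a fully specified prior. The restricted minimax formulation comes from Woodroofe [14], for squared error loss, and from [6], which is the closest earlier work.

Triple sampling was studied by Hall [4]. Holm [5] gave a version with a guaranteed level, whose second-order efficiency was examined by Takada [12]; see [3] for a general account. The bounded excess sample sizes in this line of work refer to a fixed $\sigma$, with the initial sample growing as $h\downarrow0$, and are not uniform in $\sigma$. A uniform bound was obtained by Simons [10] with fully sequential sampling. In hypothesis testing, the number of stages needed for efficiency was studied by Lorden [7]. I know of no earlier minimax lower bound for three-stage estimation in the present problem.

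Several devices are borrowed. The decision problem, its link with (1), and the inverted gamma priors are from [6] and [13]. Sampling a fraction of the estimated requirement in the next-to-last stage is Hall's idea, and the level is guaranteed by Stein's argument, in the spirit of [5].

Section 2 states the main result and its corollary. Section 3 collects five lemmas. The main result is proved in Section 4, and the corollary in Section 5.

## 2. The Main Result

The loss is that of [6]. Let $\eta=a\sigma^{2q}$, where $a,q>0$, and let $K(x)=K_0(x)+x$. Here $K_0$ is non-negative, decreasing, strictly convex and twice continuously differentiable on $(0,\infty)$, with $K_0'(1)=-1$ and $K_0(x)=O(x^{-\ell})$ as $x\downarrow0$ for some $\ell>0$. Write

$$D(x)=K(x)-K(1),\qquad \kappa=q^2K''(1),$$

and suppose that $\kappa>0$, as the initial sample size in [6] also presupposes. Then $D\ge0$ and $D'\le1$. Call $K$ *smooth* if it has four continuous derivatives near $1$.

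Both of the motivating examples are smooth. Point estimation with loss proportional to $|\bar X_t-\mu|^{2p}$ and unit sampling cost has $K_0(x)=1/(px^p)$ and $q=p/(p+1)$. Interval estimation has

$$q=1,\qquad a=\frac{c^2}{h^2},\qquad K_0(x)=\frac{Q(x)}{c\varphi(c)},\qquad \kappa=\frac{1+c^2}2, \tag{4}$$

where $Q(x)=2[1-\Phi(c\sqrt x)]$, and $\Phi$ and $\varphi$ are the standard normal distribution function and density.

Let $\mathcal F_n$ be generated by $S_2^2,\dots,S_n^2$ and an independent variable $U$, uniform on $(0,1)$. A *$k$-stage procedure* $\delta$ consists of finite integers $m=N_1\le\dots\le N_k=t$, where $m\ge2$ is a constant and $N_{j+1}$ is $\mathcal F_{N_j}$-measurable. For $k=2$ this class contains the procedures of [6]. Define

$$r(\delta;\eta)=\eta E_\eta D(t/\eta),\qquad \bar r(\delta)=\sup_{\xi\in\Xi_0}\int r(\delta;\eta)\,\xi\{d\eta\},\qquad V_k=\inf_\delta\bar r(\delta),$$

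the infimum being over $k$-stage procedures. By rescaling the observations, $V_k$ depends on $a$ only through $\eta_0$. Theorem 2.1 of [6] gives the two-stage value as $2\sqrt{\kappa\eta_0}+o(\sqrt{\eta_0})$.

For real $\nu>0$, let $W_\nu$ be distributed as $\chi_\nu^2/\nu$, and put

$$b(\nu)=\min_{\lambda\ge0}ED(\lambda W_\nu^q),\qquad e(\nu)=ED(W_\nu^q).$$

Here $D(0)=D(0+)$, and infinite values are allowed. Let $\lambda_\nu$ attain the minimum; see Lemma 3.1.

Next let $L=\log\eta_0$ and $I(x)=\frac12(x-1-\log x)$. For $\eta_0>1$, define $x_m>1$ by $(m-1)I(x_m)=L$, and put

$$\zeta_m=EW_{m-1}^{-q},\qquad g(m)=\kappa\zeta_mx_m^q,\qquad G=\min_{m\ge2}\max\{m,g(m)\}. \tag{5}$$

The procedures below estimate $\eta$ afresh at each stage. By Helmert's transformation, the variables $Y_j=jS_{j+1}^2-(j-1)S_j^2$, $j\ge1$, are independent and distributed as $\sigma^2\chi_1^2$. The first stage yields the estimate $\hat\eta=aS_m^{2q}$. A later stage that raises the total from $n$ to $n+\nu$ yields the *fresh estimate*

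$$a\big[(Y_n+\dots+Y_{n+\nu-1})/\nu\big]^q,$$

whose law given the earlier stages is that of $\eta W_\nu^q$. Let $\nu_0$ be a large integer constant, specified at the start of Section 4.

*The procedure $\delta_3$.* For large $\eta_0$, let $m$ attain the minimum in (5), and put

$$\epsilon=L^{-(2q+1)/(2q+2)},\qquad \rho=(1-3\epsilon)x_m^{-q},\qquad M=\min\{\rho\hat\eta,\ L\eta_0\}.$$

If $\hat\eta\le\sqrt m$, stop at $t=m$. Otherwise take $\nu=\nu_0+\lceil M\rceil$ further observations and compute their fresh estimate $\tilde\eta$. With $N=m+\nu$, set $t=\max\{N,\lceil\tilde\eta\rceil\}$.

*The procedure $\delta_4$.* Let $m=\nu_0+1$. Take $\nu_1=\nu_0+\lceil\sqrt{\hat\eta}\rceil$ further observations, with fresh estimate $\check\eta$. Then take $\nu=\nu_0+\lceil\check\eta/8\rceil$ more, with fresh estimate $\tilde\eta$. With $N=m+\nu_1+\nu$, set $t=\max\{N,\lceil\tilde\eta\rceil\}$.

**Theorem 2.1.** *i) For every $\eta_0>0$ and $m\ge2$, the least value of $\bar r(\delta)$ among two-stage procedures with initial size $m$ is $m+\eta_0b(m-1)$. It is attained by $t=\max\{m,\lceil\lambda_{m-1}\hat\eta\rceil\}$. Hence*

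$$V_2=\min_{m\ge2}\{m+\eta_0b(m-1)\}. \tag{6}$$

*ii) As $\eta_0\to\infty$,*

$$V_3\sim\kappa^{1/(1+q)}(2\log\eta_0)^{q/(1+q)}. \tag{7}$$

*If $K$ is smooth, then*

$$V_3=G+o(1)\qquad\text{and}\qquad\bar r(\delta_3)=G+o(1), \tag{8}$$

*and any three-stage procedures with $\bar r(\delta)=V_3+o(1)$ have initial sizes satisfying $\max\{m,g(m)\}=G+o(1)$ and $m=G+O(1)$.*

*iii) The procedure $\delta_4$, which does not involve $\eta_0$, satisfies $\sup_\eta r(\delta_4;\eta)<\infty$. So $V_k$ is bounded in $\eta_0$ for $k\ge4$. Every procedure with three or fewer stages has $\sup_\eta r(\delta;\eta)=\infty$.*

In the notation of Lemma 3.2 below, (6) gives

$$2\sqrt{\kappa_-\eta_0}-C_0\le V_2\le2\sqrt{\kappa_+\eta_0}+C_0+2.$$

This recovers the value found in [6], and reduces its remainder to $O(1)$ for smooth $K$. For squared error loss, (8) and Lemma 3.3 give $V_3=(\frac12\log\eta_0)^{1/3}+O(1)$.

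The asymptotics in ii) are in powers of $\log\eta_0$, and no claim is made about $\delta_3$ for moderate $\eta_0$. The best constant in iii) is not determined.

**Corollary 2.1.** *For interval estimation under the constraint (1):*

*i) Relation (2) holds, and Stein's procedure with the minimizing $m$ attains $V_2^*$.*

*ii) Relation (3) holds.*

*iii) There is a four-stage procedure satisfying (1) for which $E_\eta(t)\le\eta+C_\alpha$ for all $\sigma$ and $h$. No three-stage procedure satisfying (1) has $E_\eta(t)-\eta$ bounded in $\sigma$.*

## 3. Preliminary Lemmas

Below, $C$ denotes a positive constant, free of $\eta$ and $\eta_0$, whose value may change from one occurrence to the next. Two standard facts are used repeatedly. The first is Chernoff's bound,

$$P[W_\nu\ge x]\le e^{-\nu I(x)}\quad(x\ge1),\qquad P[W_\nu\le x]\le e^{-\nu I(x)}\quad(x\le1). \tag{9}$$

The second follows from Stirling's formula: for each real $p$, as $\nu\to\infty$,

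$$EW_\nu^p=1+O(1/\nu),\qquad\text{and hence}\qquad E|W_\nu^q-1|=O(\nu^{-1/2}). \tag{10}$$

Also, $I(x)/x$ increases on $[1,\infty)$, since its derivative is $(\log x)/(2x^2)$. Consequently

$$(m-1)I(ux_m)\ge uL\quad(u\ge1),\qquad (m-1)I(ux_m)\le uL\quad(1/x_m\le u\le1). \tag{11}$$

In Lemmas 3.1 and 3.5, $f$ is a non-negative convex function on $(0,\infty)$ with $f(\infty)=\infty$. Put $f(0)=f(0+)$ and $b_f(\nu)=\inf_{\lambda\ge0}Ef(\lambda W_\nu^q)$, so that $b=b_D$.

**Lemma 3.1.** *The infimum defining $b_f(\nu)$ is attained, and $b_f$ is lower semicontinuous. Moreover, $b(\nu)>0$ for all $\nu$.*

*Proof.* Write $Ef(\lambda W_\nu^q)$ as an integral against the density of $W_\nu$. By Fatou's lemma it is lower semicontinuous in $(\lambda,\nu)\in[0,\infty]\times(0,\infty)$, and it is infinite at $\lambda=\infty$. The first two assertions follow from the compactness of $[0,\infty]$. The third holds because $D(\lambda W_\nu^q)>0$ almost surely for each $\lambda$. ◇

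**Lemma 3.2.** *If $0<\kappa_-<\kappa<\kappa_+$, there is a $C_0>0$ such that, for integers $\nu$,*

$$b(\nu)\ge\frac{\kappa_-}{\nu+C_0}\quad(\nu\ge1),\qquad b(\nu)\le e(\nu)\le\frac{\kappa_+}{\nu-C_0}\quad(\nu>C_0). \tag{12}$$

*If $K$ is smooth, the same holds with $\kappa_-=\kappa_+=\kappa$.*

*Proof.* The function $\psi(w)=D(w^q)$ satisfies $\psi(1)=\psi'(1)=0$, $\psi''(1)=\kappa$ and $\psi(w)\le C(w^{-q\ell}+w^q)$. Let $d=d_\nu\to0$ and $\Delta=(1+d)W_\nu-1$, so that

$$E\Delta^2=d^2+2(1+d)^2/\nu.$$

By (9), (10) and Schwarz's inequality, the event that $|\Delta|$ exceeds a fixed positive number contributes exponentially little to $E\psi(1+\Delta)$ and to each moment of $\Delta$. Taylor's theorem therefore gives

$$E\psi(1+\Delta)=[\tfrac12\kappa+o(1)]E\Delta^2.$$

Taking $d=0$ shows that $e(\nu)\sim\kappa/\nu$.

Next take $(1+d)^q=\lambda_\nu$. By Jensen's inequality, $D(\lambda_\nu EW_\nu^q)\le b(\nu)\le e(\nu)=O(1/\nu)$. Hence $d=O(\nu^{-1/2})$, and the last display gives $b(\nu)\sim\kappa/\nu$.

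For either choice of $d$, $E\Delta^3=O(|d|/\nu+\nu^{-2})$ and $E\Delta^4=O(\nu^{-2})$. So, for smooth $K$,

$$E\psi(1+\Delta)=\frac\kappa\nu+\frac{\kappa d^2}2+O\Big(\frac{|d|}\nu+\frac1{\nu^2}\Big).$$

The right side is at least $\kappa/\nu-O(\nu^{-2})$, and it equals $\kappa/\nu+O(\nu^{-2})$ when $d=0$. These estimates give (12) for large $\nu$. The remaining values are covered by enlarging $C_0$, since $b>0$. ◇

**Lemma 3.3.** *Let $A>\kappa$ solve $A\,I((A/\kappa)^{1/q})=L$. As $\eta_0\to\infty$, $G=A+O(1)$, and $\max\{m,g(m)\}=G+O(1)$ implies $m=A+O(1)$. Further,*

$$A\sim A_0:=\kappa^{1/(1+q)}(2L)^{q/(1+q)}.$$

*If $q<1$, then $A=A_0+o(1)$. If $q=1$, then $A=A_0+\frac14\kappa\log L+O(1)$.*

*Proof.* Put $z=(A/\kappa)^{1/q}$, which tends to infinity. The equation for $A$ may be written

$$A=A_0\Big[1-\frac{1+\log z}{z}\Big]^{-q/(1+q)},$$

and the three expansions follow.

If $m-1\le A$, then $x_m\ge z$, and so $g(m)\ge A$ because $\zeta_m\ge1$. Hence $G\ge A$. If $m=\lceil A\rceil+1$, then $x_m\le z$ and $g(m)\le\zeta_mA=A+O(1)$. Hence $G=A+O(1)$.

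Finally, $g(m)\le A+O(1)$ implies $x_m\le z[1+O(1/A)]$. Then $I(x_m)\le I(z)[1+O(1/A)]$, and $m-1=L/I(x_m)\ge A-O(1)$. ◇

Two properties of $\epsilon$ are now apparent, and will be used without comment: $\epsilon A\to0$, and $e^{-\epsilon L/C}$ tends to zero faster than any power of $L$.

**Lemma 3.4.** *For any procedure, $r(\delta;\eta)\le\bar r(\delta)\max\{1,\eta/\eta_0\}$ for all $\eta$, and $m\le\bar r(\delta)$.*

*Proof.* If $0<p<\min\{1,\eta_0/\eta\}$, some prior in $\Xi_0$ gives mass at least $p$ to $\eta$. Since $r\ge0$, this gives $p\,r(\delta;\eta)\le\bar r(\delta)$, and the first assertion follows. For the second, let $\eta\downarrow0$ in

$$r(\delta;\eta)\ge m-K(1)\eta, \tag{13}$$

which holds because $K_0\ge0$ and $t\ge m$. ◇

For $\gamma,u>0$, let $\pi_{\gamma,u}$ be the prior under which $1/\sigma^2$ is distributed as $\chi^2_{\gamma+2q}/\beta$, where $a\beta^q=uE[(\chi_\gamma^2)^q]$. Under it, $\eta$ has mean $u$. The next lemma adapts the conjugacy calculation in [6, Lemma 3.3] to a random number of observations.

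**Lemma 3.5.** *For any $k$-stage procedure with $k\ge2$, and $N=N_{k-1}$,*

$$\int\eta E_\eta f(t/\eta)\,d\pi_{\gamma,u}\ge\int\eta E_\eta b_f(\gamma+N-1)\,d\pi_{\gamma,u}.$$

*Proof.* Work in the Bayesian model. The event $\{N=n\}$ belongs to $\mathcal F_n$, and $t$ is $\mathcal F_n$-measurable on it. Let $\nu=\gamma+n-1$ and $\beta_n=\beta+(n-1)S_n^2$. Given $\mathcal F_n$, the density of $\tau=1/\sigma^2$ is proportional to $\tau^{\nu/2+q-1}e^{-\beta_n\tau/2}$. Multiplying by $\eta=a\tau^{-q}$ and renormalizing produces the density of $\chi_\nu^2/\beta_n$. Thus, on $\{N=n\}$,

$$E[\eta f(t/\eta)\mid\mathcal F_n]=E[\eta\mid\mathcal F_n]\cdot Ef(\lambda W_\nu^q)\big|_{\lambda=t(\nu/\beta_n)^q/a}\ \ge\ E[\eta\mid\mathcal F_n]\,b_f(\nu).$$

Integrate over $\{N=n\}$ and sum over $n$. ◇

## 4. Proof of the Main Result

Fix $\kappa_\pm$ and $C_0$ as in Lemma 3.2, with $\kappa_\pm=\kappa$ if $K$ is smooth. Choose $\nu_0\ge C_0+8\kappa_+$ so large that $EW_\nu^{-q}\le2$ for all $\nu\ge\nu_0$. Write $Z=\hat\eta/\eta$ and $\tilde Z=\tilde\eta/\eta$.

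### The Upper Bounds

**Two stages.** For the rule in i), $\lambda_{m-1}\hat\eta\le t\le\lambda_{m-1}\hat\eta+m$. Since $D'\le1$,

$$\eta D(t/\eta)\le\eta D(\lambda_{m-1}Z)+m.$$

So $r(\delta;\eta)\le m+\eta b(m-1)$ for all $\eta$, and $\bar r(\delta)\le m+\eta_0b(m-1)$.

**Three stages.** Let $H=\max\{m,\kappa_+\zeta_m/\rho\}$. By Lemma 3.3, $m\sim A$, $\rho\to0$ and $H\le(\kappa_+/\kappa)G+o(1)$. The aim is to prove

$$r(\delta_3;\eta)\le H+\frac{\kappa_+\eta}{L\eta_0}+o(1). \tag{14}$$

Here and in the rest of this argument, $o(1)$ is uniform in $\eta$. Integration of (14) gives

$$\bar r(\delta_3)\le(\kappa_+/\kappa)G+o(1). \tag{15}$$

Consider first the procedure $\delta^\circ$ obtained from $\delta_3$ by continuing even when $\hat\eta\le\sqrt m$. For it, put

$$\Psi=\eta E_\eta e(\nu)+E_\eta(N-\tilde\eta)^+,\qquad \omega=\frac{4H}{\eta+4H},\qquad s=\frac{H\eta}{\eta+8H}.$$

By (12), $e(\nu)\le\kappa_+/(8\kappa_++M)$. The quantity $1/(8\kappa_++\rho\eta Z)$ is concave in $1/Z$, and $E(1/Z)=\zeta_m\le\rho H/\kappa_+$. So Jensen's inequality gives

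$$E_\eta\frac{\kappa_+}{8\kappa_++M}\le\frac H{\eta+8H}+\frac{\kappa_+}{L\eta_0}.$$

Since also $\nu\ge8\kappa_++M$, it follows that

$$\eta E_\eta e(\nu)\le s+\frac{\kappa_+\eta}{L\eta_0},\qquad E_\eta(1/\nu)\le C\omega+o(1). \tag{16}$$

For the second term of $\Psi$, let $n_0=m+\nu_0+1$, so that $N\le n_0+M$. Split the expectation over three events.

*(a) $M\le\eta/4$.* On this event,

$$(N-\tilde\eta)^+\le(n_0-\tfrac12\eta\tilde Z)^++\nu\mathbf 1_{\{\tilde Z<1/2\}}.$$

For the first term, use $(1-u)^+\le1/(1+u)$, concavity in $1/\tilde Z$, and $E(1/\tilde Z)\le2$. Its mean is at most $4n_0^2/(\eta+4n_0)\le(H+C)\omega$. By (9) and (16), the mean of the second term is at most

$$E_\eta(\nu e^{-\nu/C})\le CE_\eta(1/\nu)\le C\omega+o(1).$$

*(b) $\eta/4<M\le(1-2\epsilon)\eta$.* If $\eta\le\epsilon^{-4}$, then $N$ is bounded by a power of $L$ on this event, which has probability at most $P[Z>2]\le e^{-m/C}$. If $\eta>\epsilon^{-4}$, then $n_0\le\epsilon\eta$, so that $N\le(1-\epsilon)\eta$, while $\nu\ge\eta/4$. By (9), the contribution is then at most

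$$\eta\sup_{\nu\ge\eta/4}P[W_\nu^q<1-\epsilon]\le\eta e^{-\epsilon^2\eta/C}\le\eta e^{-\sqrt\eta/C}.$$

In both cases the contribution is $o(1)$.

*(c) $M>(1-2\epsilon)\eta$.* This requires $Z>(1+\epsilon)x_m^q$. By (9) and (11), its probability is at most $\exp\{-(1+\epsilon)^{1/q}L\}\le\eta_0^{-1}e^{-\epsilon L/C}$. Since $N\le n_0+L\eta_0$, the contribution is again $o(1)$.

Adding these bounds to (16), and using the identity $s+H\omega=H-s\omega$, gives

$$\Psi\le H-s\omega+C\omega+\frac{\kappa_+\eta}{L\eta_0}+o(1). \tag{17}$$

Suppose now that $\eta\ge m^{1/4}$, so that $s\ge m^{1/4}/9$. Since $D$ is convex and $D'\le1$,

$$\eta D(t/\eta)\le\eta D(\tilde Z)+(N-\tilde\eta)^++[D'(\tilde Z+1/\eta)]^+. \tag{18}$$

The last term is at most $C(|\tilde Z-1|+1/\eta)$. By (10) and (16), its mean is at most $C\sqrt\omega+o(1)$. Now $\omega\le\sqrt\omega$, and

$$C\sqrt\omega-s\omega\le\frac{C^2}{4s}=o(1).$$

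So (17) and (18) prove (14), with $\delta^\circ$ in place of $\delta_3$, for $\eta\ge m^{1/4}$.

Next restore the option of stopping early. If $\eta\le m$, this cannot increase the loss, because $D$ increases on $[1,\infty)$. If $\eta>m$, then (10) and Markov's inequality give, for each fixed $p>0$ and large $\eta_0$,

$$P_\eta[\hat\eta\le\sqrt m]\le P[Z\le\eta^{-1/2}]\le C\eta^{-p}. \tag{19}$$

The loss on stopping is $\eta D(m/\eta)\le C\eta^{1+\ell}$. With $p=\ell+2$, the added regret is therefore at most $C/m$. Thus (14) holds for $\eta\ge m^{1/4}$.

Finally, suppose that $\eta<m^{1/4}$. When $\hat\eta>\sqrt m$, the conditional mean of $t-m$ given the first stage is at most $C(1+\hat\eta+\eta)\le C\hat\eta$. So

$$E_\eta(t)\le m+CE_\eta[\hat\eta;\hat\eta>\sqrt m]\le m+Cm^{-3/2}E_\eta(\hat\eta^4)\le m+Cm^{-1/2}. \tag{20}$$

Here $t\ge\eta$, so $\eta D(t/\eta)\le t$. This completes the proof of (14).

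**Four stages.** Define $\Psi$ as above, with the $\nu$, $N$ and $\tilde\eta$ of $\delta_4$. By (18), $r(\delta_4;\eta)\le\Psi+1$. With $\check Z=\check\eta/\eta$, relation (12) gives

$$\eta E_\eta e(\nu)\le8\kappa_+E_\eta(1/\check Z)\le16\kappa_+.$$

Further, $N\le3\nu_0+3+\sqrt{\eta Z}+\eta\check Z/8$, and $\sqrt{\eta Z}\le\frac12\eta\tilde Z+Z/(2\tilde Z)$. Hence

$$(N-\tilde\eta)^+\le3\nu_0+3+\frac Z{2\tilde Z}+\nu\mathbf 1_{\{\tilde Z<1/2\}}+\eta\check Z\mathbf 1_{\{\check Z>2\}}.$$

The term $Z/(2\tilde Z)$ has mean at most $EZ<\infty$, and the next term has bounded mean by (9). By (9) and Schwarz's inequality, the conditional mean of the last term given the first stage is at most

$$C\eta e^{-\nu_1/C}\le C\eta/\nu_1^2\le C/Z,$$

and $E(1/Z)\le2$. So $\Psi$ is bounded in $\eta$, and so is $r(\delta_4;\eta)$.

### The Lower Bounds

**Two stages.** For small $p>0$, let $\xi_p$ put mass $1-p$ at the point $\eta=p$ and distribute the remaining mass according to $\pi_{\gamma,u}$, where $pu=\eta_0-(1-p)p$. Then $\xi_p\in\Xi_0$. By (13) and Lemma 3.5, every two-stage procedure satisfies

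$$\bar r(\delta)\ge(1-p)[m-K(1)p]+pu\,b(\gamma+m-1).$$

Let $p\downarrow0$, and then let $\gamma\downarrow0$ and apply Lemma 3.1. This gives $\bar r(\delta)\ge m+\eta_0b(m-1)$ and proves i).

**Three stages.** Let $\delta=(m,N,t)$ be any three-stage procedure with $R:=\bar r(\delta)\le2A$. The other procedures have $\bar r(\delta)>G$ for large $\eta_0$ and may be ignored. It will be proved that

$$m\le R\qquad\text{and}\qquad(\kappa_-/\kappa)\,g(m)\le R+o(1), \tag{21}$$

uniformly in such $\delta$. The first inequality is in Lemma 3.4. It shows that $m=o(L)$, so $x:=x_m\to\infty$. Also $x\le CL$, since $I(x)\le L$.

Put $\rho_1=(1+\epsilon)^3x^{-q}$. The main step is to show that the second stage can rarely carry the total beyond $\rho_1\hat\eta$: for large $\eta_0$,

$$P_\eta[N>\rho_1\hat\eta,\ \tfrac12\le Z\le2]\le\epsilon\quad\text{for all }\eta\ge\eta_0/L. \tag{22}$$

The reason is that doing so would cause costly oversampling under a much smaller variance.

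Fix $\eta\ge\eta_0/L$ and $y\ge\eta/2$, and let

$$B=\{N>\rho_1\hat\eta,\ y\le\hat\eta\le(1+\epsilon)y\},\qquad \eta'=(1+\epsilon)^2x^{-q}y.$$

Then $B\in\mathcal F_m$. On $B$,

$$t\ge N>(1+\epsilon)\eta'\qquad\text{and}\qquad1\le\hat\eta/\eta'\le x^q/(1+\epsilon).$$

The likelihood ratio on $\mathcal F_m$ is

$$\frac{dP_{\eta'}}{dP_\eta}=\exp\Big\{(m-1)\Big[I\big((\hat\eta/\eta)^{1/q}\big)-I\big((\hat\eta/\eta')^{1/q}\big)\Big]\Big\}.$$

By (11) and $I\ge0$, on $B$ this is at least $\exp\{-(1+\epsilon)^{-1/q}L\}\ge\eta_0^{-1}e^{\epsilon L/C}$. Lemma 3.4 therefore gives

$$R\max\Big\{1,\frac{\eta'}{\eta_0}\Big\}\ge r(\delta;\eta')\ge\eta'D(1+\epsilon)P_{\eta'}(B)\ge\frac{\eta'}{\eta_0}D(1+\epsilon)e^{\epsilon L/C}P_\eta(B).$$

Since $\eta_0/\eta'\le CL^{1+q}$ and $D(1+\epsilon)\ge\epsilon^2/C$, it follows that

$$P_\eta(B)\le CAL^{1+q}\epsilon^{-2}e^{-\epsilon L/C}.$$

The event in (22) is covered by $O(1/\epsilon)$ such sets $B$, and so (22) holds.

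Now put $\zeta_m'=E[Z^{-1};\frac12\le Z\le2]$. These numbers are positive and tend to $1$, so they are bounded away from zero for $m\ge2$. If $\eta\ge\eta_0/L$ and $Z\ge\frac12$, then $C_0\le\epsilon\rho_1\hat\eta$ for large $\eta_0$. If in addition $N\le\rho_1\hat\eta$, then (12) gives $\eta b(N)\ge\kappa_-/[(1+\epsilon)\rho_1Z]$. Hence, by (22),

$$\eta E_\eta b(N)\ge\frac{\kappa_-(\zeta_m'-2\epsilon)}{(1+\epsilon)\rho_1}\ge(1-C\epsilon)\kappa_-\zeta_m'x^q\qquad(\eta\ge\eta_0/L).$$

The prior $\pi_{1,\eta_0}$ belongs to $\Xi_0$. By Markov's inequality applied to $1/\eta$, it gives probability at most $C/L\le C\epsilon$ to $\{\eta<\eta_0/L\}$. Lemma 3.5 with $\gamma=1$ thus yields

$$R\ge(1-C\epsilon)\kappa_-\zeta_m'x^q. \tag{23}$$

In particular $x^q\le CA$, and so $m-1=L/I(x)\ge2L/x\ge A/C$. For such $m$, relations (9) and (10) and Schwarz's inequality give $\zeta_m-\zeta_m'\le Ce^{-m/C}\le\epsilon$. So $\zeta_m'$ may be replaced by $\zeta_m$ in (23). Since $\epsilon R\to0$, (21) follows.

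Together, (15) and (21) give

$$(\kappa_-/\kappa)G-o(1)\le V_3\le\bar r(\delta_3)\le(\kappa_+/\kappa)G+o(1).$$

Letting $\kappa_\pm\to\kappa$ and using Lemma 3.3 proves (7). For smooth $K$ the display is (8), and the assertions about $m$ follow from (21) and Lemma 3.3.

Finally, a procedure with at most three stages has $\sup_\eta r(\delta;\eta)\ge V_3$ for every $\eta_0$, and $V_3\to\infty$. This completes the proof of iii), and of the theorem. ◇

## 5. Proof of the Corollary

Adopt (4). Since $\bar X_n$ is independent of $\mathcal F_n$ and $\{t=n\}\in\mathcal F_n$, condition (1) is equivalent to

$$E_\eta Q(t/\eta)\le\alpha\quad\text{for all }\eta. \tag{24}$$

As in [6], this and $Q(1)=\alpha$ imply that $r(\delta;\eta)\le E_\eta(t)-\eta$. So $V_3^*\ge V_3=G+o(1)$, and the last sentence of iii) follows from the theorem.

**Two stages.** Fix $m$ and let $\lambda^*=c_{m-1}^2/c^2$. Stein's procedure satisfies (1) and has $E_\eta(T_m)\le m+\lambda^*\eta$.

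For the converse, the function $F(\lambda)=EQ(\lambda W_{m-1})$ is convex and has a negative derivative, and $F(\lambda^*)=\alpha$. Put $\Lambda=-1/F'(\lambda^*)$ and $f(x)=\Lambda Q(x)+x$. Then $\Lambda F(\lambda)+\lambda$ is least at $\lambda^*$, so $b_f(m-1)=\Lambda\alpha+\lambda^*$. By Lemma 3.5, a two-stage procedure with initial size $m$ that satisfies (24) has

$$\int E_\eta(t)\,d\pi_{\gamma,u}\ge u\,[b_f(\gamma+m-1)-\Lambda\alpha].$$

Use the priors $\xi_p$ of Section 4, with $t\ge m$ at the atom, and let $p\downarrow0$ and then $\gamma\downarrow0$. The maximum over $\Xi_0$ of the expected sample size is then seen to be at least $m+\lambda^*\eta_0$. This proves i).

**Four stages.** Let $e^*(\nu)=c_\nu^2/c^2-1$, which is non-negative. The expansion $c_\nu=c+(c^3+c)/(4\nu)+O(\nu^{-2})$, from [1, 26.7.5], shows that $e^*(\nu)\le\kappa/(\nu-C_0)$ for $\nu>C_0$, if $C_0$ is large enough. This inequality was the only property of $e$ used in bounding $\Psi$. So the bounds of Section 4 hold for the quantity $\Psi^*$ obtained by replacing $e$ with $e^*$.

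In either $\delta^\circ$ or $\delta_4$, let

$$y=\max\{N,\ c_\nu^2\tilde\eta/c^2\}.$$

Conditioning on the stages before the one that produces $\tilde\eta$, and using $EQ(c_\nu^2W_\nu/c^2)=\alpha$, gives

$$E_\eta Q(y/\eta)\le\alpha,\qquad E_\eta(y)-\eta\le\Psi^*. \tag{25}$$

Thus $\delta_4$, with its final size changed to $t=\lceil y\rceil$, has the properties in iii).

**Three stages.** Rounding upward is too costly for an $o(1)$ remainder. Use $\delta_3$, including its early stop, but change its final size to

$$t=\lfloor y+m^{-1/2}+U\rfloor.$$

When sampling continues, $t\ge N$, $|t-y|\le2$, and the average of $t$ over $U$ is $y+m^{-1/2}$. Early stopping only reduces the sample size. So (17) and (25) for $\eta\ge m^{1/4}$, and the argument for (20) otherwise, give

$$E_\eta(t)-\eta\le G+\frac{\kappa\eta}{L\eta_0}+o(1)$$

uniformly in $\eta$.

It remains to verify (24) for large $\eta_0$. This is immediate if $\eta\le m$, since then $t\ge\eta$. For $\eta>m$, let

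$$w(u)=-\frac d{du}Q(u/\eta)=\frac{c\,\varphi(c\sqrt{u/\eta})}{\sqrt{u\eta}}.$$

For $u\ge m$, $|w'(u)/w(u)|=1/(2u)+c^2/(2\eta)\le\kappa/m$. Ignoring the early stop for the moment, it follows that

$$Q(t/\eta)-Q(y/\eta)=-w(y)\,[t-y+O(1/m)].$$

For large $m$, the average of this over $U$ is at most $-w(y)/(2\sqrt m)$.

Now $y\le m+\nu_0+1+\hat\eta+C\tilde\eta$, so $E_\eta(y)\le C\eta$. Since $w$ is decreasing, Markov's inequality gives $E_\eta w(y)\ge1/(C\eta)$. By (19), the early stop raises $E_\eta Q(t/\eta)$ by at most $C\eta^{-2}$. Together with (25), these bounds yield

$$E_\eta Q(t/\eta)\le\alpha-\frac1{C\eta\sqrt m}+\frac C{\eta^2}\le\alpha$$

for all $\eta>m$, once $\eta_0$ is large.

Hence $V_3^*=G+o(1)$. For $q=1$, $\zeta_m=(m-1)/(m-3)$ when $m\ge4$ and is infinite otherwise, so this is the first line of (3). The second line follows from Lemma 3.3. ◇
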